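# Optimality Conditions and Convergence to B-Stationary Points for Non-Lipschitz Programs with Switching Constraints in Sobolev Space

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study sparse switching control problems in $H^1_0(\Omega)^m$, where $\Omega$ is a bounded Lipschitz domain of any dimension. The objective is the sum of the Dirichlet energy, an $L^p$ cost with $0<p<1$ on every component, and a smooth term whose gradient satisfies a pointwise growth bound. An arbitrary graph specifies which components may not be nonzero at the same point. We analyze the method that smooths the $L^p$ cost and applies the Scholtes relaxation. Every weakly convergent sequence of its KKT points converges strongly and uniformly, and the limit is B-stationary in the uniform norm: no feasible perturbation decreases the objective to first order, even if it moves the supports or the switching interfaces. No qualification, second-order condition or coupling of the two parameters is needed. The proof combines the nonpositive curvature of the relaxed feasible set with a uniform estimate for the singular term.

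**Keywords:** switching constraint; non-Lipschitz; B-stationary point; Scholtes relaxation; CAT(0) space

## 1. Introduction

A mathematical program with switching constraints (MPSC) requires certain products of two functions to vanish. Mehlitz [1] developed stationarity concepts for this class, and Kanzow, Mehlitz and Steck [2] adapted the relaxation of Scholtes [3] to it. Following work of Guo and Chen [4] on complementarity constraints, Lv, Peng and Wan [5] added a sparsity term $\|Dx\|_p^p$. Their approximation method replaces $|s|^p$ by $(|s|+\epsilon)^p$ and $GH=0$ by $|GH|\le t$. Its convergence theory is finite-dimensional and uses a qualification, together with a second-order condition for strong stationarity.

The motivation for these programs comes from optimal control, where the unknowns are functions and an $H^1$ term is added to ensure existence [6–8]. We therefore consider

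$$
\begin{aligned}
\min_{u\in H^1_0(\Omega)^m}\quad &F(u)=f(u)+\frac12\int_\Omega|\nabla u|^2+\beta\sum_{i=1}^m\int_\Omega|u_i|^p\\
\text{s.t.}\quad &u_iu_j=0\ \text{ a.e. in }\Omega\ \text{ whenever } i\sim j,
\end{aligned}\tag{1}
$$

where $\sim$ is the adjacency relation of a graph. The main unknown is where each control should be on. An arbitrarily small perturbation can move these regions, and one would like the approximation method to place them correctly.

The available conditions in optimization do not test this. Clason, Deng, Mehlitz and Prüfert [7] obtained conditions of strong stationarity type for complementarity constraints in $H^1$ by freezing the regions. For $L^p$ costs, the smoothing theory of Antil and Wachsmuth [9] and of Antil and Lentz [10] uses a multiplier in the dual space, tied to the control by the scalar relation $\langle\lambda,u\rangle=p\int|u|^p$.

The closest results on free boundaries treat the two difficulties separately. Alt and Phillips [11] studied the singular term for nonnegative scalar functions. Limits of critical points of penalized segregation problems were studied in [12–15], for complete or complete multipartite graphs and nonsingular reaction terms. We know of no convergence theorem for stationary points that covers a general graph or combines switching with the singular term.

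Under Assumption 1 below, we prove the following.

1. Every weak limit of KKT points of the approximation method is a strong and uniform limit, and is B-stationary for (1) in the uniform norm (Theorem 2). This holds for every dimension, every graph and all sequences $t_k,\epsilon_k\downarrow0$.
2. The derivative of the smoothed $L^p$ term satisfies a local estimate independent of $t$ and $\epsilon$ (Theorem 3). It converges in $L^1_{\rm loc}$ in the sense of Theorem 2(ii), so it leaves no singular measure on the free boundary.
3. Every $H^1$-local minimizer of (1) satisfies the same optimality conditions, without a qualification (Corollary 1).

Several tools are borrowed. The use of Gromov's link condition for unions of orthants goes back to [16]; we apply it to the relaxed set. The comparison of a map with its translates is due to Korevaar and Schoen [17]. We also use Almgren's frequency, as in [12], and a blow-up at a worst ball, in the spirit of [13].

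Section 2 collects these tools. Section 3 introduces the optimality conditions, Section 4 analyzes the approximation method, and Section 5 concludes.

## 2. Notations and Preliminaries

Throughout, $O\subset\mathbb R^n$ is bounded and open, $B_r(x)$ is an open ball, and $E(u)=\frac12\int|\nabla u|^2$ is taken over the domain at hand. Relations involving $\Delta$ hold in the sense of distributions. The constant $C$ may change from line to line.

We use two standard facts. If $0\le w\in H^1(B_{2r})$ and $\Delta w\ge\mu-K$ for a measure $\mu\ge0$ and a constant $K\ge0$, then testing with cutoff functions gives

$$
\mu(B_r)\le C\Big(r^{-2}\int_{B_{2r}}w+Kr^n\Big),\qquad \int_{B_r}|\nabla w|^2\le Cr^{n-2}\Big(\sup_{B_{2r}}w+Kr^2\Big)^2. \tag{2}
$$

Next, let $\Omega$ be a bounded Lipschitz domain, and let $\varrho\in C(\overline\Omega)$ solve $-\Delta\varrho=1$ with zero boundary values. If $u\in H_0^1(\Omega)^m$ and $\Delta|u_i|\ge-K(1+|u|)$ for all $i$, then

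$$|u|\le C\varrho, \tag{3}$$

where $C$ depends only on $\Omega,m,K$ and a bound for $\|u\|_{L^2}$. Indeed, $\sum_i|u_i|$ is bounded by [18] (Theorem 8.15), and the maximum principle then applies.

For $t\ge0$, let
$$\Theta_t=\{a\in\mathbb R^m:\ |a_ia_j|\le t\ \text{ for } i\sim j\},$$
and let $d_t(a,b)$ be the infimum of the Euclidean lengths of paths from $a$ to $b$ in $\Theta_t$.

Recall from [19] that in a CAT(0) space geodesics $s\mapsto[a,b]_s$, $0\le s\le1$, are unique, and the distance between two geodesics is convex in $s$. Moreover,

$$d([a,b]_s,q)^2\le(1-s)d(a,q)^2+s\,d(b,q)^2-s(1-s)d(a,b)^2, \tag{4}$$

$$d(a,b')^2+d(b,a')^2\le d(a,a')^2+d(b,b')^2+d(a,b)^2+d(a',b')^2. \tag{5}$$

**Lemma 1.** *For every graph and every $t>0$, the space $(\Theta_t,d_t)$ is CAT(0), and $|a-b|\le d_t(a,b)\le\sqrt2\,|a-b|$.*

**Proof.** Decreasing the absolute values of coordinates preserves $\Theta_t$. Let $c_i$ be the median of $a_i,b_i,0$. The segments from $a$ to $c$ and from $c$ to $b$ lie in $\Theta_t$, and $|a-c|^2+|c-b|^2\le|a-b|^2$. This gives the bounds. Hence $\Theta_t$ is a complete, locally compact length space, and so it is geodesic.

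Let $Q_l$ be the complex of all closed cubes, of any dimension, of the grid $2^{-l}\mathbb Z^m$ that lie in $\Theta_t$. It is star-shaped, hence simply connected. If some edges at a vertex pairwise span squares of $Q_l$, they span a cube of $Q_l$, because each constraint involves only two coordinates. Thus all vertex links are flag complexes. By Gromov's criterion, $Q_l$ is CAT(0) in its length metric [19] (II.5.20 and II.4.1).

Suppose $a,b$ satisfy all constraints strictly. Multiply a path joining them in $\Theta_t$ by $1-\eta$, and connect its ends radially to $a,b$. The new path satisfies the constraints strictly, so it lies in $Q_l$ for large $l$. Hence the metrics of $Q_l$ converge to $d_t$ on a dense subset of $\Theta_t$. The CAT(0) four-point condition passes to this limit and to the closure, and it characterizes CAT(0) spaces among complete geodesic spaces [19] (II.1.11 and II.3.9). □

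**Lemma 2.** *Let $t>0$, let $u,v\in H^1(O;\Theta_t)$ be bounded, and put $w=d_t(u,v)$. For a Lipschitz function $\zeta:O\to[0,1]$, put $u_\zeta=[u,v]_\zeta$. Then $u_\zeta\in H^1(O;\Theta_t)$, $|u_\zeta-u|\le\zeta w$, and*

$$|\nabla u_\zeta|^2+|\nabla u_{1-\zeta}|^2\le|\nabla u|^2+|\nabla v|^2-\nabla\zeta\cdot\nabla\big((1-2\zeta)w^2\big). \tag{6}$$

*For constant $s\in[0,1]$, we have $E(u_s)\le(1-s)E(u)+sE(v)$.*

**Proof.** The map $(a,b,s)\mapsto[a,b]_s$ is Lipschitz on bounded sets, so $u_\zeta\in H^1$. Along almost every coordinate line, the $d_t$-speed of an $H^1$ map equals its Euclidean speed almost everywhere. Convexity of the distance gives $|\partial_lu_s|\le(1-s)|\partial_lu|+s|\partial_lv|$, which proves the last assertion.

Apply (4) twice to each term on the left below, and then use (5). This yields

$$
\begin{aligned}
&d_t([a,b]_s,[a',b']_{s'})^2+d_t([a,b]_{1-s},[a',b']_{1-s'})^2\\
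&\quad\le d_t(a,a')^2+d_t(b,b')^2-(s'-s)\big[(1-2s')d_t(a',b')^2-(1-2s)d_t(a,b)^2\big].
\end{aligned}
$$

Taking difference quotients gives (6). □

**Definition 1.** *Let $0\le\Lambda\in L^1(O)$. A bounded map $u\in H^1(O;\Theta_t)$ is calm in $\Theta_t$ with weight $\Lambda$ if*
$$E(v)\ge E(u)-\int_O\Lambda|v-u|$$
*for all bounded $v\in H^1(O;\Theta_t)$ with $v-u\in H^1_0(O)^m$.*

**Lemma 3.** *Let $t>0$, $K\ge1$, and let $u$ be calm in $\Theta_t$ with weight $\Lambda$. Suppose that $|u|\le K$, that $\Delta|u_i|\ge-K$ for all $i$, and that $\int_{B_r}\Lambda\le Kr^{n-1}$ whenever $B_{2r}\subset O$ and $r\le1/K$. Then $u\in C^{1/3}_{\rm loc}(O)$, with bounds depending only on $n,m,K$ and the distance to $\partial O$. If $\Lambda$ is bounded, then $u\in C^{7/12}_{\rm loc}(O)$.*

**Proof.** For a small vector $e$, set $v=u(\cdot+e)$, $w=d_t(u,v)$ and $\Lambda_e=\Lambda+\Lambda(\cdot+e)$. Take $\zeta=s\psi$ with $0\le\psi\in C_c^\infty(O\cap(O-e))$. Use $u_\zeta$ as a competitor for $u$ and $u_{1-\zeta}$ as a competitor for $v$. Adding the two inequalities, using (6) and letting $s\downarrow0$, we obtain
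$$\Delta w^2\ge-2w\Lambda_e.$$

By (2), the mean of $w^2$ over $B_r(x)$ is at most $C|e|^2r^{-2}$ for small $r\ge|e|$. The mean value inequality gives, for almost every $x$,

$$w(x)^2\le C\frac{|e|^2}{r^2}+C\Big(\sup_{B_r(x)}w\Big)\int_0^r s^{1-n}\int_{B_s(x)}\Lambda_e\ ds.$$

The last term is at most $Cr$. Choosing $r=|e|^{2/3}$ gives $w\le C|e|^{1/3}$. If $\Lambda$ is bounded, the last term is therefore at most $C|e|^{1/3}r^2$, and $r=|e|^{5/12}$ gives the second assertion. □

For a vector field $V\in C_c^\infty(O)^n$, write

$$T(u,V)=\frac{d}{ds}E\big(u\circ(\mathrm{id}+sV)\big)\Big|_{s=0}=\int_O\Big(\sum_i\nabla u_i^TDV\,\nabla u_i-\frac12|\nabla u|^2\operatorname{div}V\Big).$$

**Lemma 4.** *Let $u\in H^1_{\rm loc}(O)^m$ be locally Hölder continuous. Suppose that $\Delta|u|^2=2|\nabla u|^2$ and $T(u,V)=0$ for all $V$. Then $\Sigma=O\cap\partial\{u=0\}$ has Hausdorff dimension at most $n-1$.*

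**Proof.** For $x\in\Sigma$, put
$$H(x,r)=\int_{\partial B_r(x)}|u|^2,\qquad D(x,r)=\int_{B_r(x)}|\nabla u|^2,\qquad N=\frac{rD}{H}.$$
Here $H>0$, since $|u|^2$ is subharmonic and does not vanish identically near $x$. Radial test functions and fields give, for almost every $r$,

$$D=\int_{\partial B_r}u\cdot\partial_ru,\qquad H'=\frac{n-1}{r}H+2D,\qquad D'=\frac{n-2}{r}D+2\int_{\partial B_r}|\partial_ru|^2.$$

Consequently,

$$N'=\frac{2}{rH}\int_{\partial B_r}|r\partial_ru-Nu|^2,\qquad r\big(\log(r^{1-n}H)\big)'=2N. \tag{7}$$

Thus $N(x,0+)$ exists. It is positive because $u(x)=0$ and $u$ is Hölder continuous.

Suppose $\mathcal H^s(\Sigma)>0$ for some $s>n-1$. Choose a compact $A\subset\Sigma$ with $0<\mathcal H^s(A)<\infty$ [20] (2.10.47–48). By Egorov's theorem, we may assume that $N(\cdot,r)\to N(\cdot,0+)$ uniformly on $A$. The limit is then continuous on $A$.

By the density theorem for Hausdorff content [20] (2.10.19), there are a point of $A$, say $0$, and radii $r_l\to0$ such that the sets $A_l=(A/r_l)\cap\overline B_1$ have $s$-dimensional content bounded below. A subsequence converges in Hausdorff distance to a set $A_\infty\ni0$ of positive content. Since $s>n-1$, this set spans $\mathbb R^n$.

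By (7), the maps $u(r_l\,\cdot)/(r_l^{1-n}H(0,r_l))^{1/2}$ are bounded in $H^1(B_R)$ for every $R$. A subsequence has a weak limit $v$ with $\int_{\partial B_1}|v|^2=1$.

Given $y\in A_\infty$, choose $x_l\in A$ with $x_l/r_l\to y$. For fixed $0<a<b$, the frequency $N(x_l,\cdot)$ tends to $N_0=N(0,0+)$ uniformly on $[ar_l,br_l]$. Integrating the first identity of (7) over this interval and passing to the weak limit gives
$$((z-y)\cdot\nabla)v(z)=N_0v(z)\quad\text{for a.e. }z.$$
Subtracting the identity for $y=0$ shows that $(y\cdot\nabla)v=0$ for every $y\in A_\infty$. Hence $v$ is constant and $N_0v=0$, a contradiction. □

## 3. The Non-Lipschitz Switching Problem and Its Optimality Conditions

The following assumption is in force from now on.

**Assumption 1.** *The set $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain, $0<p<1$, $\beta>0$, and $\sim$ defines a simple graph on $\{1,\dots,m\}$. The function $f$ is continuously differentiable on $L^2(\Omega)^m$. For each $R$ there is $C_R$ such that*
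$$|\nabla f(u)|\le C_R(1+|u|)\quad\text{a.e. whenever }\|u\|_{L^2}\le R.$$

For example, when $n\le3$ this covers $f(u)=\frac12\|y-y_d\|_{L^2}^2+\frac\alpha2\|u\|_{L^2}^2$, where $y\in H^1_0(\Omega)$ solves $-\Delta y=\sum_ib_iu_i$ with $b_i\in L^\infty$.

Let $X$ be the feasible set of (1). For a map $u$ and $\epsilon\ge0$, put

$$\Gamma_i=\beta p(|u_i|+\epsilon)^{p-1}\ \text{ on }\{u_i\ne0\},\qquad \Gamma_i=0\ \text{ on }\{u_i=0\},\qquad \Gamma=\sum_i\Gamma_i. \tag{8}$$

In this section $\epsilon=0$.

**Definition 2.** *Let $u\in X$ and $g=\nabla f(u)$. The point $u$ is*

- *W-stationary if it is continuous on $\overline\Omega$ and $\Delta u_i=g_i+\Gamma_i\operatorname{sgn}u_i$ in $\{u_i\ne0\}$ for each $i$;*
- *energy stationary (E-stationary) if it is W-stationary, $\Gamma\in L^1(\Omega)$, and $u$ is calm in $\Theta_0$ with some weight in $L^1(\Omega)$;*
- *B-stationary if $F(v)\ge F(u)-o(\|v-u\|_\infty)$ for $v\in X$ as $\|v-u\|_\infty\to0$.*

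In (1), every switching function also appears in the sparsity term. For this structure, the finite-dimensional W-, M- and S-stationarity conditions of [5] all reduce to the equation on the support. B-stationarity tests every feasible perturbation, including those that create, remove or move interfaces.

**Theorem 1.** *Every E-stationary point of (1) is B-stationary.*

**Proof.** Enlarge the weight so that $\Lambda\ge|g_i|+\Gamma_i$ for all $i$. Fix $\eta>0$ and put
$$\vartheta_i=\frac\pi2\min\{1,(|u_i|/\eta-1)_+\}.$$
Let $v\in X$, $z=v-u$ and $\delta=\|z\|_\infty<\eta$. Define $y_i=z_i\cos\vartheta_i$.

Where $|u_i|\le\eta$ we have $u_i+y_i=v_i$, and elsewhere $v_i\ne0$. Hence $u+y\in X$, and
$$E(u+y)\ge E(u)-\int\Lambda|y|.$$
The Cauchy–Schwarz inequality gives $|\nabla y_i|^2\le|\nabla z_i|^2+\delta^2|\nabla\vartheta_i|^2$. Therefore
$$E(v)-E(u+y)\ge\int\nabla u\cdot\nabla(z-y)-C_\eta\delta^2.$$

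The function $z_i-y_i$ has compact support in $\{u_i\ne0\}$, so we may test the W-stationarity equation with it. Since $f(v)-f(u)=\int g\cdot z+o(\delta)$, we obtain

$$F(v)-F(u)\ge\sum_i\int\Big(\beta|v_i|^p-\beta|u_i|^p-\Gamma_i\operatorname{sgn}(u_i)z_i-2\Lambda|y_i|\Big)-o(\delta).$$

On $\{u_i\ne0\}$, the sum of the first three terms has absolute value at most $C\delta\,\Gamma_i\min\{1,\delta/|u_i|\}$. On $\{u_i=0\}$, the integrand is
$$\beta|z_i|^p-2\Lambda|z_i|\ge-2\delta\Lambda\,1_{\{2\Lambda>\beta\delta^{p-1}\}}.$$
Both bounds have integral $o(\delta)$ by dominated convergence. Hence

$$\liminf_{\delta\to0}\frac{F(v)-F(u)}{\delta}\ge-2\sum_i\int_{\{0<|u_i|<2\eta\}}\Lambda .$$

Letting $\eta\downarrow0$ completes the proof. □

**Example 1.** W-stationarity does not imply B-stationarity. Let $n=1$, $m=2$, $1\sim2$ and $f(u)=-\int(u_1+u_2)$. For $a>0$, the equation $w''=\beta pw^{p-1}-1$ has a positive solution $w_a$ on some interval $(0,\ell_a)$ that vanishes at both ends and satisfies
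$$\tfrac12(w')^2-\beta w^p+w=\tfrac12a^2.$$
On $\Omega=(0,\ell_a+\ell_b)$, use $w_a$ for the first control and then a translate of $w_b$ for the second. This point is W-stationary. Moving the switching time by $\delta$ and rescaling both arcs in time changes $u$ by $O(\delta)$ and $F$ by $\frac12(b^2-a^2)\delta+O(\delta^2)$. So the point is not B-stationary if $a\ne b$.

## 4. The Approximation Method

For $t,\epsilon>0$, the method of [5] applied to (1) reads

$$
\begin{aligned}
\min_{u\in H^1_0(\Omega)^m}\quad&f(u)+E(u)+\beta\sum_i\int_\Omega(|u_i|+\epsilon)^p\\
\text{s.t.}\quad&-t\le u_iu_j\le t\ \text{ a.e. whenever } i\sim j.
\end{aligned}\tag{9}
$$

**Definition 3.** *A feasible $u\in C(\overline\Omega)^m$ is a KKT point of (9) with residual $e\in L^\infty(\Omega)^m$ if there are measurable $\xi_i$ and finite signed measures $\lambda_{ij}=\lambda_{ji}$ such that, with $g=\nabla f(u)+e$,*

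$$\Delta u_i=g_i+\beta\xi_i+\sum_{j\sim i}u_j\lambda_{ij},\qquad \xi_i\in p(|u_i|+\epsilon)^{p-1}\,\partial|\cdot|(u_i),\qquad u_iu_j\lambda_{ij}=t|\lambda_{ij}|.$$

**Proposition 1.** *Every $H^1$-local minimizer of (9) is a KKT point with zero residual.*

**Proof.** For $0\le\psi\in C_c^\infty(\Omega)$, replace $u_i$ by $\operatorname{sgn}(u_i)(|u_i|-s\psi)_+$. This preserves feasibility and does not increase the sparsity term. Letting $s\downarrow0$ gives $\Delta|u_i|\ge-|\nabla f(u)|$, so (3) holds.

For a bounded feasible $v$, the maps $u_s$ of Lemma 2 tend to $u$ uniformly, with $\limsup E(u_s)\le E(u)$. They therefore converge in $H^1$. Local minimality and Lemma 2 give
$$s\big(E(v)-E(u)\big)\ge-Cs\int|v-u|-o(s),$$
with $C$ independent of $v$. Thus $u$ is calm with a constant weight. By Lemma 3 and (3), it is continuous on $\overline\Omega$.

On $(H_0^1(\Omega)\cap C(\overline\Omega))^m$, the objective is a $C^1$ function plus a multiple of the $L^1$ norm. The linearized constraints hold strictly in $C(\overline\Omega)$ at the direction $-u/2$. The multiplier rule under this linearized Slater condition [21] (Chapter 3) gives $\xi$ and $\lambda$. □

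If $f$ is bounded below, then (9) has minimizers, and any sequence of KKT points with bounded objective values has a weakly convergent subsequence. Our main result describes all such limits.

**Theorem 2.** *Let Assumption 1 hold, and let $t_k,\epsilon_k>0$ tend to zero. Let $u^k$ be KKT points of (9) whose residuals are bounded in $L^\infty$ and tend to zero in $L^2$. Suppose that $u^k\rightharpoonup u$ in $H^1_0(\Omega)^m$. Define $\Gamma_i^k$ by (8) from $(u^k,\epsilon_k)$, and $\Gamma_i$ from $(u,0)$. Then:*

*(i) $u^k\to u$ in $H^1_0(\Omega)^m$ and uniformly, and the sequence is bounded in $C^{1/3}_{\rm loc}(\Omega)$.*

*(ii) $\Gamma_i^k\to\Gamma_i$ in $L^1_{\rm loc}(\Omega)$ for each $i$.*

*(iii) The point $u$ is E-stationary, and hence B-stationary, for (1). With $g=\nabla f(u)$, it also satisfies*

$$T(u,V)+\sum_i\int_\Omega\big(g_i\nabla u_i\cdot V-\beta|u_i|^p\operatorname{div}V\big)=0\quad\text{for all }V\in C_c^\infty(\Omega)^n. \tag{10}$$

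Lemma 1 will show that each $u^k$ is calm with a weight of order $1+\Gamma^k$. The main difficulty is that these weights could concentrate on the free boundaries as $\epsilon_k\to0$.

### 4.1. The Local System

At a KKT point, the measures $\lambda_{ij}$ vanish near $\{u_i=0\}$. There $u_i\in H^2_{\rm loc}$, so $\Delta u_i=0$ almost everywhere on $\{u_i=0\}$. The KKT system therefore becomes

$$\Delta u_i=G_i+\sum_{j\sim i}u_j\lambda_{ij},\qquad G_i=g_i1_{\{u_i\ne0\}}+\Gamma_i\operatorname{sgn}u_i,\qquad u_iu_j\lambda_{ij}=t|\lambda_{ij}|. \tag{11}$$

A *solution on $O$*, with positive parameters $t,\epsilon,\beta$, is a bounded continuous $u\in H^1(O;\Theta_t)$ that satisfies (11) for some $g\in L^\infty$ and finite measures $\lambda_{ij}=\lambda_{ji}$. No boundary condition is imposed.

**Lemma 5.** *Every solution is calm in $\Theta_t$ with weight $\sqrt2\,|G|$. Moreover,*

$$\Delta|u_i|\ge\Gamma_i-|g_i|1_{\{u_i\ne0\}}+\sum_{j\sim i}|u_j||\lambda_{ij}|, \tag{12}$$

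$$\tfrac12\Delta|u|^2=|\nabla u|^2+G\cdot u+t\sum_i\sum_{j\sim i}|\lambda_{ij}|, \tag{13}$$

*and, for all $V\in C_c^\infty(O)^n$,*

$$T(u,V)+\sum_i\int\Big(g_i\nabla u_i\cdot V-\beta\big((|u_i|+\epsilon)^p-\epsilon^p\big)\operatorname{div}V\Big)=0. \tag{14}$$

**Proof.** Inequality (12) follows from (11) on $\{u_i\ne0\}$ and from Kato's inequality near $\{u_i=0\}$. Testing (11) with $\psi u$, $\psi\in C_c^\infty(O)$, gives (13).

By (12), $|\lambda_{ij}|$ is dominated by a nonnegative measure in $H^{-1}$, so it does not charge sets of capacity zero. We may thus test (11) with quasi-continuous representatives of bounded $H^1_0$ functions.

Let $v$ be a competitor as in Definition 1, and put $z=v-u$. On the support of $\lambda_{ij}$, with $\sigma=\operatorname{sgn}(u_iu_j)$, we have quasi-everywhere
$$\sigma(u_iz_j+u_jz_i)=\sigma v_iv_j-t-\sigma z_iz_j\le\|z\|_\infty^2.$$
Writing $\|\lambda\|$ for the total mass of the multipliers, we get

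$$E(v)-E(u)\ge\int\nabla u\cdot\nabla z\ge-\int G\cdot z-\|\lambda\|\,\|z\|_\infty^2. \tag{15}$$

Apply (15) to $u_s$ in place of $v$. Lemmas 1 and 2 yield
$$s\big(E(v)-E(u)\big)\ge-\sqrt2\,s\int|G||z|-O(s^2).$$
Dividing by $s$ and letting $s\downarrow0$ proves calmness. The multipliers no longer appear in this inequality.

For a fixed solution, $G$ is bounded, so $u\in C^{7/12}_{\rm loc}$ by Lemma 3. For $v=u\circ(\mathrm{id}+sV)$, it follows that $\|z\|_\infty^2=o(|s|)$, while $z_i/s\to\nabla u_i\cdot V$ in $L^2$. Using both signs of $s$ in (15) gives $T(u,V)=-\sum_i\int G_i\nabla u_i\cdot V$. The chain rule and integration by parts give (14). □

We will use the following *splitting* twice. Suppose that solutions $u^k$ converge locally uniformly to $u$ and that $t_k\to0$. At a point $x$, let $J=\{i:u_i(x)=0\}$. Call $i\in J$ *blocked* if it has a neighbor outside $J$, and *free* otherwise.

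There are $c\in(0,1]$ and a ball about $x$ on which, for large $k$,
$$|u_j^k|\ge c\quad(j\notin J),\qquad |u_i^k|<c\quad(i\in J).$$
A blocked component satisfies $|u_i^k|\le t_k/c$ there, so its constraints with indices in $J$ are inactive. Hence the free components by themselves form a solution on this ball, for the induced graph.

### 4.2. A Uniform Estimate for the Non-Lipschitz Term

**Theorem 3.** *For $M\ge0$ there is $C=C(n,m,p,M)$ with the following property. Let $u$ be a solution on $O$ with $|u|\le1$ and $|g_i|\le M\beta$ for all $i$. If $B_{2r}(x)\subset O$ and $\beta r^2\le1$, then*

$$\int_{B_r(x)}\Gamma\le C\sqrt\beta\,S(x,r)^{p/2}r^{n-1},\qquad S(x,r)=\max\Big\{\sup_{B_{2r}(x)}|u|,\ (\beta r^2)^{\frac1{2-p}}\Big\}. \tag{16}$$

**Proof.** For $0<S\le1$, the map $u(x+r\,\cdot)/S$ is a solution with parameters
$$t/S^2,\qquad\epsilon/S,\qquad\beta r^2S^{p-2}.$$
This scaling preserves the condition $|g_i|\le M\beta$. It also preserves the quotient of the two sides of (16) on corresponding balls.

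We use induction on $m$, assuming the theorem for all smaller numbers of components. Nothing is assumed when $m=1$.

*Step 1: blow-up.* For each single solution, the best constant in (16) is finite, because $\Gamma\le m\beta\epsilon^{p-1}$ and $p/(2-p)<1$. Suppose that these constants $K_k$ tend to infinity along a sequence of solutions. We may assume that the graph is fixed.

Choose a ball on which the quotient is at least $K_k/2$, and rescale it with $S=S(x,r)$. We obtain solutions $u^k$ on $B_2$ with $|u^k|\le1$ and $\beta_k\le1$. They satisfy (16) with constant $K_k$, and
$$\int_{B_1}\Gamma^k\ge\tfrac12K_k\sqrt{\beta_k}.$$

By (12) and (2), the quantities $\Gamma^k$, $|u_j^k||\lambda_{ij}^k|$ and $|\nabla u^k|^2$ have locally bounded mass. Thus $K_k\sqrt{\beta_k}\le C$. It follows that $\beta_k\to0$, and that $\int_{B_r}|G^k|\le Cr^{n-1}$ whenever $B_{2r}\subset B_2$.

By Lemmas 5 and 3, a subsequence converges locally uniformly to some $u\in C^{1/3}_{\rm loc}(B_2)$. The measures $\Delta u^k$ are locally bounded. Testing them with $\psi(u^k-u)$, $\psi\in C_c^\infty(B_2)$, shows that the convergence is also strong in $H^1_{\rm loc}$.

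Passing to a further subsequence, let $t_k\to t_*\in[0,\infty]$, and let $\Gamma^k/(K_k\sqrt{\beta_k})$ converge weakly to a Radon measure $\mu$ on $B_2$. Then

$$\mu(\overline B_1)\ge\tfrac12,\qquad \mu(B_r(x))\le\Big(\sup_{B_{2r}(x)}|u|\Big)^{p/2}r^{n-1}\quad\text{if }B_{2r}(x)\Subset B_2. \tag{17}$$

We will show that $\mu=0$.

*Step 2: the set $Z=\{u=0\}$.* Since $\beta_k\to0$, identity (14) gives $T(u,V)=0$ for all $V$. Also, $|G^k\cdot u^k|\le C\beta_k$.

If $t_*=0$, the last term of (13) tends to zero locally, because
$$t_k|\lambda_{ij}^k|\le\sqrt{t_k}\,(|u_i^k|+|u_j^k|)|\lambda_{ij}^k|.$$
If $t_*>0$, it eventually vanishes on each compact subset of $\{|u|^2<t_*\}$. In either case, $\Delta|u|^2=2|\nabla u|^2$ on an open neighborhood of $Z$.

By Lemma 4, $B_2\cap\partial Z$ has dimension at most $n-1$. By (17), $\mu(B_r(x))\le Cr^{n-1+p/6}$ locally uniformly for $x\in Z$. Hence $\mu(B_2\cap\partial Z)=0$. The interior of $Z$ is also $\mu$-null by (17), so $\mu(Z)=0$.

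*Step 3: points with $u(x)\ne0$.* Since $K_k\to\infty$, it suffices to bound the integral of each $\Gamma_i^k$ over a neighborhood of $x$ by $C\sqrt{\beta_k}$. The neighborhood and $C$ may depend on $x$, but not on $k$.

If $u_i(x)\ne0$, then $\Gamma_i^k\le C\beta_k$ near $x$. This completes the case $m=1$.

In general, the set $J$ of remaining indices has fewer than $m$ elements. If $t_*>0$, all constraints involving $J$ are inactive near $x$ for large $k$, and the induction hypothesis applies to these components. If $t_*=0$, it applies to the free components of the splitting. Only the blocked components remain.

*Step 4: a blocked component.* Let $B_R(x)$ and $c$ be given by the splitting, and let $i$ be blocked. For large $k$, put
$$y=c\,u_i^k/t_k,\qquad b=\beta_k(t_k/c)^{p-2}.$$
If $b\ge1$, then $t_k/c\le\sqrt{\beta_k}$, and the required bound follows from (12) and (2).

Suppose $b<1$. Then $|y|\le1$ and $\Delta|y|\ge-M$, so
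$$\int_{B_{R/2}(x)}|\nabla y|^2\le C. \tag{18}$$
An active constraint involving $i$ forces $|u_i^k|\ge t_k$. Hence $y$ is a one-component solution on $\{|y|<c\}$, with $b$ in place of $\beta$. Its term (8) is $\gamma=c\,\Gamma_i^k/t_k$. It suffices to prove $\int_{B_{R/4}(x)}\gamma\le C\sqrt b$, because $(t_k/c)\sqrt b\le\sqrt{\beta_k}$.

On $\{|y|>c/2\}$ we have $\gamma\le Cb$. Fix a small $\rho_0\le R/8$, independent of $k$. For $z$ in $A=B_{R/4}(x)\cap\{|y|\le c/2\}$, put
$$\rho=\rho(z)=\min\{\rho_0,\operatorname{dist}(z,\{|y|\ge c\})\}>0.$$
Apply the theorem for one component on $B_\rho(z)$, and then Lemmas 5 and 3 after rescaling. With $\eta\in(0,1)$ independent of $z$ and $k$, this gives

$$\int_{B_{\rho/2}(z)}\gamma\le C\sqrt b\,\rho^{n-1},\qquad |y|\le5c/8\ \text{ on }B_{\eta\rho}(z). \tag{19}$$

If $\rho<\rho_0$, there is $z'\in\partial B_\rho(z)$ with $|y(z')|=c$. Since $\Delta|y|\ge-M$ and $\rho_0$ is small, the mean of $|y|$ over $B_\rho(z')$ is at least $7c/8$. The Poincaré inequality and (19) yield

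$$\int_{B_{2\rho}(z)}|\nabla y|^2\ge C^{-1}\rho^{n-2}. \tag{20}$$

Put $r_l=2^{-l}\rho_0$, and choose a maximal $r_l/4$-separated subset of $A_l=\{z\in A:r_l/2<\rho(z)\le r_l\}$. The corresponding balls $B_{\rho/2}(z)$ cover $A_l$, and the balls $B_{2\rho}(z)$ have bounded overlap. By (18) and (20), there are at most $Cr_l^{2-n}$ of them when $l\ge1$. For $l=0$ their number is bounded by a volume count. Hence (19) gives
$$\int_A\gamma\le C\sqrt b\sum_{l\ge0}r_l\le C\sqrt b.$$

Thus $\mu$ also vanishes outside $Z$. This contradicts (17). □

### 4.3. Convergence to B-Stationary Points

**Proof of Theorem 2.** *Step 1: compactness.* By (12), Assumption 1 and (3), we have $|u^k|\le C\varrho$. Hence $|g_i^k|\le M_0$ for a constant $M_0$. Testing $\Delta|u_i^k|\ge\Gamma_i^k-M_0$ with $\min\{1,|u_i^k|/\eta\}$ and letting $\eta\downarrow0$ gives

$$\int_\Omega\Gamma_i^k\le M_0|\Omega|. \tag{21}$$

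Theorem 3 applies after dividing $u^k$ by a fixed constant. Lemmas 5 and 3 then bound $u^k$ in $C^{1/3}_{\rm loc}$. Together with $|u^k|\le C\varrho$, this gives uniform convergence on $\overline\Omega$. In particular, $u\in X$ and $g^k\to g=\nabla f(u)$ in $L^2$. Fatou's lemma gives $\Gamma\in L^1(\Omega)$.

On a compact subset of $\{u_i\ne0\}$,
$$|u_j^k||\lambda_{ij}^k|=\frac{t_k}{|u_i^k|^2}\,|u_i^k||\lambda_{ij}^k|\to0$$
in mass, since (12) for the index $j$ bounds the mass of $|u_i^k||\lambda^k_{ij}|$. Passing to the limit in (11) shows that $u$ is W-stationary.

*Step 2: no concentration.* Along any subsequence on which all $\Gamma_i^k$ converge weakly to measures $\nu_i$ on $\Omega$, we claim that

$$\nu_i(\{u_i=0\})=0. \tag{22}$$

Apply the splitting at a point $x_0$, with index set $J$. Shrink the ball $B$ so that, for large $k$, the components in $J$ have joint norm at most $1$ and satisfy $\Gamma_i^k\ge2M_0$ where $u_i^k\ne0$. Then (12) gives $\nu_i\le2\Delta|u_i|$ in $B$ for $i\in J$. For a blocked index, $u_i=0$ in $B$, and so $\nu_i=0$ there.

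Summing over the free indices only, put
$$U=\sum|u_i|,\qquad\omega=\Delta U,\qquad\nu=\sum\nu_i\le2\omega,\qquad Z=B\cap\{U=0\}.$$
It suffices to show that $\nu(Z)=0$. Indeed, the set of points with a given index set $J$ is covered by countably many such balls.

Suppose $\nu(Z)>0$. By the Besicovitch differentiation theorem, there is $x\in Z$ such that, for balls centered at $x$ and $r\to0$,

$$\frac{\nu(B_r\setminus Z)}{\nu(B_r)}\to0,\qquad \omega(B_r)+r^n\le C\nu(B_r). \tag{23}$$

Let $a(r)=r^{2-n}\omega(B_r)$. By (23), (2) and Hölder continuity, there is $r_0>0$ with

$$C^{-1}r^2\le a(r)\le Cr^{-n}\int_{B_{2r}}U\le Cr^{1/3}\qquad(0<r\le r_0). \tag{24}$$

We next select scales at which $a$ is controlled. Let $W(s)=\max\{s^{1/6},s^3\}$. For small $\rho>0$, choose $r\in(0,r_0]$ at which $a(r)/W(r/\rho)$ is at least half of its supremum. Comparison with the value at $\rho$ gives $r^3\le C\rho$, so $r\to0$ as $\rho\to0$. Since $W$ is submultiplicative,
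$$a(s)\le2a(r)W(s/r)\qquad(0<s\le r_0).$$

The function $U$ is nonnegative and subharmonic, and $U(x)=0$. Its mean over $\partial B_{4r}$ is a dimensional constant times $\int_0^{4r}a(s)\,ds/s$. Writing $a=a(r)$, we conclude that
$$\sup_{B_{2r}}U\le Ca,\qquad \nu(B_{2r})\le Ca\,r^{n-2}.$$
On the other hand, (24) gives
$$\nu(B_{2r}\setminus Z)\ge\beta p\int_{B_{2r}\setminus Z}U^{p-1}\ge C^{-1}a^{p-2}\int_{B_{2r}}U\ge C^{-1}a^{p-1}r^n.$$
The first relation in (23) therefore forces $r^2a^{p-2}\to0$. In particular, $r^{2/(2-p)}=o(a)$.

Now apply Theorem 3 to the free components and let $k\to\infty$. This yields
$$\nu(B_r)\le Ca^{p/2}r^{n-1}=C\,(r^2a^{p-2})^{1/2}\,\omega(B_r)=o(\omega(B_r)),$$
contrary to the second relation in (23). This proves (22).

For a compact set $A\subset\Omega$, we now have
$$\limsup_k\int_{A\cap\{|u_i|\le\eta\}}\Gamma_i^k\le\nu_i(A\cap\{|u_i|\le\eta\})\to0\quad\text{as }\eta\downarrow0.$$
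On $\{|u_i|>\eta\}$, the functions $\Gamma_i^k$ converge uniformly to $\Gamma_i$. Since the subsequence was arbitrary, (ii) follows.

*Step 3: calmness and strong convergence.* Let $v\in X$ be bounded with compact support. By Lemma 5,
$$E(v)\ge E(u^k)-\sqrt2\int_\Omega(mM_0+\Gamma^k)|v-u^k|.$$
On compact sets the integral converges by (ii). Near $\partial\Omega$ it is uniformly small, by (21) and $|u^k|\le C\varrho$. With $\Lambda=\sqrt2\,(mM_0+\Gamma)\in L^1(\Omega)$, we get

$$E(v)\ge\limsup_kE(u^k)-\int_\Omega\Lambda|v-u|. \tag{25}$$

To extend (25) to all bounded $v\in X$, define
$$P_i(a)=(a_i-\tau_i)_+-(-a_i-\tau_i)_+,\qquad \tau_i=\max_{j\sim i}|a_j|,$$
with $\tau_i=0$ if $i$ has no neighbor. The map $P$ retracts $\mathbb R^m$ onto $\Theta_0$. It is built from linear operations and maxima, so it acts continuously on $H^1$. Choose uniformly bounded $\phi_l\in C_c^\infty(\Omega)^m$ converging to $v$ in $H^1$ and almost everywhere. Applying (25) to $P(\phi_l)$ and passing to the limit gives (25) for $v$.

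Taking $v=u$ yields $\limsup E(u^k)\le E(u)$, which completes (i). Inequality (25) now says that $u$ is calm in $\Theta_0$. Thus $u$ is E-stationary, and it is B-stationary by Theorem 1. Finally, (10) is the limit of (14). □

**Remark 1.** Since $|G_i^k|\le C\Gamma_i^k$, part (ii) also gives convergence of $G_i^k$ in $L^1_{\rm loc}$. If $i$ has no neighbor, and in particular if $m=1$, the limit therefore satisfies
$$\Delta u_i=\big(g_i+\beta p|u_i|^{p-2}u_i\big)1_{\{u_i\ne0\}}\quad\text{in all of }\Omega.$$
This identifies the multiplier of the $L^p$ term as a function, without any sign assumption on the control.

**Corollary 1.** *Under Assumption 1, every $H^1$-local minimizer $\bar u$ of (1) belongs to $C^{1/3}_{\rm loc}(\Omega)$, is E- and B-stationary, and satisfies (10).*

**Proof.** The truncation in Proposition 1 shows that $\bar u$ is bounded. Hence $\tilde f=f+\|\cdot-\bar u\|_{L^2}^2$ satisfies Assumption 1. Fix a closed $H^1$ ball about $\bar u$ on which $\bar u$ is optimal. Let $u^k$ minimize (9) over this ball, with $\tilde f$ in place of $f$ and $t=\epsilon=1/k$.

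Every weak accumulation point $v$ is feasible and satisfies $F(v)+\|v-\bar u\|_{L^2}^2\le F(\bar u)$. Thus $v=\bar u$. Comparison with $\bar u$ also gives $\limsup E(u^k)\le E(\bar u)$, so the convergence is strong and the ball constraint is eventually inactive. Proposition 1 and Theorem 2 apply. Since $\nabla\tilde f(\bar u)=\nabla f(\bar u)$, the conclusions hold for (1). □

**Example 2.** The B-stationarity conclusion of Theorem 2 fails for $\beta=0$. Let $\Omega=(0,1)$, $m=2$, $1\sim2$ and $f(u)=-\int(u_1+u_2)$. Let $w_t$ minimize $\int(\frac12(w')^2-w)$ over $w\in H_0^1(\Omega)$ with $w\le\sqrt t$. Then $w_t\ge0$ and $w_t''=-1+1_{\{w_t=\sqrt t\}}$. So $(w_t,w_t)$ is a KKT point with $\lambda_{12}=t^{-1/2}1_{\{w_t=\sqrt t\}}$. These points tend to zero. But zero is not B-stationary, since $(\delta\psi,0)$ decreases the objective at a linear rate for any nonzero $0\le\psi\in C_c^\infty(\Omega)$.

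## 5. Conclusions

For problem (1) under Assumption 1, first-order points of the smoothed and relaxed problems can only accumulate at B-stationary points, in any dimension and for any switching graph. Geodesic convexity of the Dirichlet energy removes the switching multipliers from the estimates, and Theorem 3 keeps the singular term from concentrating. Example 2 shows that the non-Lipschitz term cannot be dropped.

The proofs use that the switching functions are components of the control and that every component carries the $L^p$ cost. They do not cover a general matrix $D$, nonlinear switching functions, additional constraints or the discretization of (9).
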